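\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Near}{\mathcal{N}}
\newcommand{\Ten}{\mathcal{T}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Why Do Householder Transformations Extrapolate?\\
A Guarantee for Arbitrary Weights and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Position encodings that accumulate token-dependent transformations keep working well past
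their training length, and RoPE does not. The existing explanation treats a single head
with given queries and keys. For Householder reflections it also assumes mixing in total
variation, which is impossible with a finite vocabulary. We prove a guarantee for whole
networks with learned reflections in dimension $d$. The starting point is that the second
and fourth moments of the reflection vectors force a spectral gap in every degree up to
an explicit number $r$. For a random vocabulary of size $Cd^2\log d$, this number is
proportional to $d$. After $O(d\log d)$ reflections, every tail probability of a
query-key score then matches that of a uniformly random rotation, up to a constant factor
and an error $e^{-cr}$. It follows that the expected leakage of attention to a token at
\emph{any} distance is at most $16$ times the largest such leakage in a short training
context, plus $O(e^{-cr})$, whatever the weights and the temperature. On a stream of
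independent passages, a network of any depth whose far attention mass in training is
$\varepsilon$ keeps its training loss for about $(\varepsilon+e^{-cr})^{-1/2}$ passages,
up to a factor set by its Lipschitz constants. For every position-indexed rotation that
does not repeat during training, the leakage bound can fail one token past the training
length. Finally, values transported by Householder products cancel for all diffuse
attention weights simultaneously. This answers the open question of value-side
decoherence for noncommuting products.
\end{abstract}

\section{Introduction}

PaTH Attention \citep{yang2025path} relates a key to a query through the product of the
data-dependent Householder transformations that lie between them. Trained at $4$K tokens,
it is stable to about $32$K and then degrades slowly, whereas RoPE \citep{su2024} fails
soon after $4$K. \citet{godavarti2026} found the same pattern for accumulated $\SO(2)$
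rotations and proposed a mechanism. Long products are incoherent, so distant keys look
alike to a query, and suppression learned at one distance should carry over to all others.

That paper leaves three problems open. The first is to verify mixing for \emph{learned}
noncommuting steps. Its general score bound needs convergence to Haar measure in total
variation, but a product of reflections from a finite vocabulary takes finitely many
values. The second is to pass from one head to a multi-layer network. The third is to
show that transported values cancel when the steps do not commute. Behind all three is
one question: does the behavior of a trained network on short contexts guarantee
anything about long ones?

We show that it does, for text made of independent passages with arbitrary internal
structure.
\begin{enumerate}
\item \textbf{Two moments give mixing.} Two eigenvalues computed from the reflection
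vectors determine a degree $r$ up to which the walk has a spectral gap of the same order
as the walk with uniformly random reflections (Theorem~\ref{thm:gap}). This determines
all score tails down to probability $e^{-cr}$, within constant factors
(Theorem~\ref{thm:tails}).
\item \textbf{Short contexts control long ones.} Leakage to a token at any distance is
bounded by leakage inside the training context, with absolute constants
(Theorem~\ref{thm:transfer}). For a network of depth $L$ and scale $\Lambda$, trained on
$n$ passages and tested on $N$, our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:main}
  |\Loss(N)-\Loss(n)|\le \Lambda^{CL}N^2\bigl(\varepsilon_n+e^{-cr}\bigr).
\end{equation}
Here $\varepsilon_n$ is the far attention mass on training contexts. With independent
tokens and a suitable vocabulary, $n=O(Ld\log d)$ suffices and $r$ is proportional to
$d$. The bound can therefore reach lengths exponential in $d$.
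\item \textbf{Position-indexed rotations have no such guarantee.} A RoPE head can have
arbitrarily small leakage on every training input and fail at the next position
(Proposition~\ref{prop:rope}).
\item \textbf{Noncommuting values cancel.} The cancellation holds even if the weights are
chosen after all the rotations have been seen (Theorem~\ref{thm:value}).
\end{enumerate}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:mix} and~\ref{sec:transfer}
explain the mixing result and the guarantee. Section~\ref{sec:fail} treats failure, and
Section~\ref{sec:value} treats values. Section~\ref{sec:discussion} discusses scope and
earlier work. Formal statements and complete proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries and Model}
\label{sec:model}

Throughout, $C$ and $c$ are positive absolute constants whose values may change between
lines. We write $x\wedge1=\min(x,1)$.

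\subsection{Text and network}

A context consists of a \emph{prompt} $X_0$ followed by \emph{passages} $X_1,X_2,\dots$.
Each has $w\ge1$ tokens. The passages are i.i.d.\ and independent of the prompt. The law
inside a passage is arbitrary. The case $w=1$ is a stream of independent tokens. A
training context ends with $X_n$, and a test context ends with $X_N$.

The network is a causal transformer with $L$ layers. The initial state $h^0_t$ is a
function of the token $x_t$. In layer $\ell$, each head computes a query $q_t$, a key
$k_t$, a value $u_t$ and a unit vector $v_t$, all in $\R^d$, from $(x_t,h_t^{\ell-1})$. A
\emph{Householder head} uses the routes
\[
  P_{j\to t}=H(v_t)H(v_{t-1})\cdots H(v_{j+1}),\qquad H(v)=I-2vv^\top ,
\]
with $P_{t\to t}=I$. A \emph{plain head} uses $P_{j\to t}=I$. Scores, weights and
outputs are
\[
  s_{tj}=q_t^\top P_{j\to t}k_j,\qquad
  \alpha_{tj}=\frac{e^{s_{tj}}}{\sum_{j'\le t}e^{s_{tj'}}},\qquad
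  o_t=\sum_{j\le t}\alpha_{tj}P'_{j\to t}u_j .
\]
Here $P'=P$ if the head transports values and $P'=I$ otherwise. The temperature is
absorbed in $q_t$. The next state $h^\ell_t$ is a function of $h_t^{\ell-1}$ and the head
outputs at $t$.

\subsection{Near sets and leakage}

Fix an integer $a\ge0$ and put $R=La$. For a position $t$ in passage $i$, the near set
$\Near_t$ consists of the positions $j\le t$ in passages $i-a,\dots,i$, where the prompt
counts as passage $0$. For a plain head it also contains the whole prompt, so retrieval
from the prompt is allowed at any distance. The other positions $j<t$ are \emph{far}.
Define
\[
  D_t=\sum_{j\in\Near_t}e^{s_{tj}},\qquad z_{tj}=\frac{e^{s_{tj}}}{D_t},\qquad
  \rho_t=\sum_{j\text{ far}}\alpha_{tj}
        =\frac{\sum_{j\text{ far}}z_{tj}}{1+\sum_{j\text{ far}}z_{tj}} .
\]
We call $z_{tj}\wedge1$ the \emph{leakage} from $t$ to a far position $j$, and $\rho_t$
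the \emph{far mass}. The \emph{training far mass} $\varepsilon_n$ is the expected sum of
$\rho_t$ over all layers, heads and positions of a training context.

The network above is the \emph{full run}. For the analysis we also use the
\emph{reference run}, in which every softmax is restricted to $\Near_t$. Its quantities
carry a superscript $\circ$. Far scores, and hence $z^\circ_{tj}$, are defined in the
reference run too, although they do not affect its states.

\subsection{The condition on the reflections}

\begin{definition}[Spread vectors]\label{def:spread}
Let $\kappa,\beta>0$. A law $\nu$ on unit vectors in $\R^d$ is
\emph{$(\kappa,\beta)$-spread} if
\[
  \E_\nu[vv^\top]\succeq\frac{\kappa}{d}I
  \qquad\text{and}\qquad
  \E_\nu(v^\top Av)^2\le\beta\|A\|_F^2
  \quad\text{for all symmetric traceless }A .
\]
\end{definition}

Each condition bounds an extreme eigenvalue of an explicit matrix. The uniform law on the
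sphere has $\kappa=1$ and $\beta=2/(d(d+2))$.

\begin{assumption}[Local and varied reflections]\label{ass:main}
For each Householder head, the following hold in the reference run.
\begin{enumerate}
\item[(i)] The vectors $v_t$ of passage $i\ge1$ are a fixed function of $(X_0,X_i)$.
\item[(ii)] Given $X_0$ and the first $w-1$ tokens of a passage, the law of its last
vector is at least $\Theta\nu$, where $\nu$ is $(\kappa,\beta)$-spread. Both
$\Theta\in[0,1]$ and $\nu$ may depend on the conditioning, and
$\E[\Theta\mid X_0]\ge\theta>0$.
\end{enumerate}
\end{assumption}

Part (i) is automatic in two cases. One is $a=0$, where the vectors may be arbitrary
functions of deep hidden states, as in PaTH. The other is a table of vectors indexed by
the token, with any $a$. This is the Householder analogue of the learned rotations of
\citet{godavarti2026}. Put
\begin{equation}\label{eq:params}
  r=\Bigl\lfloor\frac{\kappa}{4d\beta}\Bigr\rfloor,\qquad
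  \tau=\Bigl\lceil\frac{d\log(3d)}{\theta\kappa}\Bigr\rceil,\qquad
  n_0=2R+\tau+2 .
\end{equation}
We assume $d\ge4$ and $r\ge1$. The number $\tau$ is the mixing window, and $n_0$ is the
training length that we need. Both are counted in passages.

\begin{example}[Random vocabulary]\label{ex:random}
Give each of $V\ge Cd^2\log d$ tokens an independent uniform unit vector, and then fix
these vectors. With probability at least $1-1/d$, the uniform law on them is
$(1/2,12/d^2)$-spread, so $r=\lfloor d/96\rfloor$. Independent tokens with Zipf
frequencies then satisfy Assumption~\ref{ass:main} with $\theta=1/(1+\log V)$. Equal
frequencies give $\theta=1$.
\end{example}

\begin{example}[Coordinate reflections]
The uniform law on $e_1,\dots,e_d$ has $\kappa=1$ and $\beta=1/d$, so $r=0$. Its products
are diagonal. This is the example of \citet{godavarti2026} in which a first-moment gap
does not give mixing. The fourth moment detects it.
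\end{example}

\section{How Two Moments Control the Far Score}
\label{sec:mix}

On a tensor with $j$ slots, a reflection acts as $(-1)^K$, where $K$ counts the slots that
point along $v$. Parity is bounded above by a quadratic:
\[
  (-1)^K\le 1-2K+2K(K-1).
\]
The linear term involves one slot at a time and contracts by $2j\kappa/d$. The quadratic
term involves two slots at a time, and on traceless tensors it costs at most
$2j(j-1)\beta$. Contraction wins for all $j\le r$ (Theorem~\ref{thm:gap}). Thus two low
moments of one step control a number of moments of the product that can grow with $d$.

Upper bounds on the score would not be enough for our purpose. A sharp head may be
sensitive to a very rare score event, and we must show that the event also occurs at
training distances. Let $U$ be the product across $\tau$ passages, and let $\zeta$ be one
coordinate of a uniform point on the unit sphere. Theorem~\ref{thm:tails} gives, for all
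unit vectors $x,y$ and all thresholds $s$,
\[
  \tfrac18\Pr[\zeta\ge s]-Ce^{-cr}\le\Pr[x^\top Uy\ge s]\le2\Pr[\zeta\ge s]+Ce^{-cr}.
\]
This takes the place of mixing in total variation.

\section{How Short Contexts Control Long Ones}
\label{sec:transfer}

Leakage is an increasing function of the score, so its expectation is an average of tail
probabilities. The two-sided estimate therefore compares any two distances beyond the
mixing window. If $n\ge n_0$, then for every head in every layer
\begin{equation}\label{eq:transfer}
  \sup_{\text{all far pairs}}\E[z^\circ_{tj}\wedge1]
  \;\le\;16\max_{\text{far pairs in training}}\E[z^\circ_{tj}\wedge1]+Ce^{-cr}.
\end{equation}
This is Theorem~\ref{thm:transfer}. It needs no bound on the logits, no continuity of the
token-wise maps, and no alignment of queries with keys.

To reach the full network we must follow leakage through the layers, where it perturbs
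queries, keys and the reflections themselves. Only this step uses Lipschitz constants.
Summing over pairs of positions gives \eqref{eq:main}.

\section{Why RoPE Can Fail at Once and Householder Products Degrade Later}
\label{sec:fail}

With a position-indexed rotation, each offset has one route. A head can align a key with
the first route that training never shows. No training input activates this alignment,
but the next position does (Proposition~\ref{prop:rope}). So \eqref{eq:transfer} has no
analogue for RoPE.

Householder heads degrade as well, and the lower tail estimate says when. Given its near
context, a query has a typical leakage $g$ per remote token. As long as $g\gg e^{-cr}$,
remote tokens capture a constant share of attention at a length between about $1/(wg)$
and $n_0/g$ passages (Proposition~\ref{prop:growth}). This length can be exponential in
$r$ (Example~\ref{ex:aligned}).

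\section{How Noncommuting Products Cancel Values}
\label{sec:value}

Suppose that far values share a common component. Its contribution to the output is
multiplied by $\sum_j\alpha_jP_{j\to t}$. The difficulty is that the weights depend on the
same routes. \citet{godavarti2026} handles this for $\SO(2)$ blocks by removing one block
from the score, and shows that arbitrary adaptive weights can prevent cancellation in a
block.

Householder products have no small invariant block for the weights to exploit. When $r$ is
proportional to $d$, Theorem~\ref{thm:value} gives, with high probability and for
\emph{all} weights on remote tokens at once,
\[
  \Bigl\|\sum_j\alpha_jP_{j\to t}\Bigr\|_\op
  \lesssim\sqrt{\frac{\log N}{d}}\,\|\alpha\|_1+\sqrt{w\tau}\,\|\alpha\|_2 ,
\]
provided $\log(w\tau)=O(d)$. When the vectors are indexed by tokens, the two runs have the
same routes, so this applies to the actual weights in every layer.

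\section{Discussion and Future Work}
\label{sec:discussion}

\subsection{What the guarantee covers}

The guarantee is informative for networks whose far mass in training is small. It does not
say that training finds such a network. Some hypothesis beyond small loss is necessary. If
the prompt has its own symbols, a plain head with zero scores can output $w/t$ at position
$t$. A later map can then change the prediction once this number falls below its training
range.

The reference run is only a proof device. The losses and $\varepsilon_n$ in
\eqref{eq:main} all belong to the unmasked network.

\subsection{Relation to earlier work}

The near/far decomposition, the mixing explanation and the shared-background model of
values are due to \citet{godavarti2026}. ALiBi \citep{press2022} and forget gates
\citep{lin2025} reduce far mass directly, and randomized positions \citep{ruoss2023} put
long offsets into training by design. Here the text itself supplies the randomness.

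Other theories of length generalization use an idealized learner \citep{huang2025}, sparse
dependence in the task \citep{golowich2025}, or norm-dependent training lengths for shallow
networks \citep{izzo2025}. \citet{singh2026} study the implicit bias of rotary attention,
and \citet{wertheimer2026} describe a geometric failure mode of RoPE in trained models. Our
layer-by-layer perturbation estimate is of a standard kind \citep{hahn2020,pasten2025}.

\citet{porod1996} proved that uniformly random reflections mix in order $d\log d$ steps.
For finitely supported walks that generate a dense subgroup, there is a full spectral gap
when the entries are algebraic \citep{benoist2016}, and a gap up to logarithms in general
\citep{varju2013}. Those results cover all degrees, with constants that depend on the
group and the generators. Theorem~\ref{thm:gap} covers a range of degrees, with explicit
dependence on the dimension and a finite test. Its quadratic bound is a Bonferroni-type
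inequality. Passing from moments to tails through the classical moment problem is familiar
from work on limited independence \citep{benjamini2012}.

\subsection{Limitations and open problems}

We treat exact reflections, as in the idealization of \citet{godavarti2026}. PaTH itself
uses contractive steps $I-bvv^\top$ with $0<b<2$. Our passages are independent, and vectors
that depend on several passages are not covered. Heads that average over the whole context
have large far mass and make \eqref{eq:main} uninformative. The constants are not
optimized. The results give the scaling in $d$, and they do not give numerical guarantees
at present head sizes. Removing the factor $\Lambda^{CL}$ and allowing averaging heads
are the most useful next steps.

\section{Conclusion}

A finite vocabulary of reflections with well-spread second and fourth moments shows, within
a short context, nearly the same score tails that it shows at every greater distance.
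Suppression of far tokens in training therefore persists, for arbitrary weights and at any
depth, up to lengths that can be exponential in the head dimension. Position-indexed
rotations lack this property. The same mixing makes transported values cancel without
commutativity.

\begin{thebibliography}{99}\small
\bibitem[Akhiezer(1965)]{akhiezer1965} N.~I. Akhiezer. \emph{The Classical Moment Problem}.
Oliver \& Boyd, 1965.
\bibitem[Benjamini et~al.(2012)]{benjamini2012} I.~Benjamini, O.~Gurel-Gurevich, and
R.~Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
\bibitem[Benoist and de~Saxc\'e(2016)]{benoist2016} Y.~Benoist and N.~de~Saxc\'e. A spectral
gap theorem in simple Lie groups. \emph{Invent. Math.}, 205, 2016.
\bibitem[Godavarti(2026)]{godavarti2026} M.~Godavarti. Why do accumulated transformations
extrapolate? arXiv:2606.24975, 2026.
\bibitem[Golowich et~al.(2025)]{golowich2025} N.~Golowich et~al. The role of sparsity for
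length generalization in transformers. Preprint, 2025.
\bibitem[Hahn(2020)]{hahn2020} M.~Hahn. Theoretical limitations of self-attention in neural
sequence models. \emph{TACL}, 8, 2020.
\bibitem[Huang et~al.(2025)]{huang2025} X.~Huang et~al. A formal framework for understanding
length generalization in transformers. \emph{ICLR}, 2025.
\bibitem[Izzo et~al.(2025)]{izzo2025} Z.~Izzo, E.~Nichani, and J.~D. Lee. Quantitative
bounds for length generalization in transformers. Preprint, 2025.
\bibitem[Lin et~al.(2025)]{lin2025} Z.~Lin et~al. Forgetting Transformer: Softmax attention
with a forget gate. \emph{ICLR}, 2025.
\bibitem[Pasten et~al.(2025)]{pasten2025} H.~Pasten et~al. Continuity and isolation lead to
doubts or dilemmas in large language models. arXiv:2505.10606, 2025.
\bibitem[Porod(1996)]{porod1996} U.~Porod. The cut-off phenomenon for random reflections.
\emph{Ann. Probab.}, 24, 1996.
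\bibitem[Press et~al.(2022)]{press2022} O.~Press, N.~A. Smith, and M.~Lewis. Train short,
test long: Attention with linear biases enables input length extrapolation. \emph{ICLR}, 2022.
\bibitem[Ruoss et~al.(2023)]{ruoss2023} A.~Ruoss et~al. Randomized positional encodings
boost length generalization of transformers. \emph{ACL}, 2023.
\bibitem[Singh et~al.(2026)]{singh2026} S.~Singh, A.~Mishra, and S.~Raut. Relative positions
generalize, absolute positions memorize. arXiv:2607.18759, 2026.
\bibitem[Su et~al.(2024)]{su2024} J.~Su et~al. RoFormer: Enhanced transformer with rotary
position embedding. \emph{Neurocomputing}, 568, 2024.
\bibitem[Tropp(2012)]{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Varj\'u(2013)]{varju2013} P.~P. Varj\'u. Random walks in compact groups.
\emph{Doc. Math.}, 18, 2013.
\bibitem[Wertheimer et~al.(2026)]{wertheimer2026} D.~Wertheimer et~al. Frayed RoPE and long
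inputs: A geometric perspective. arXiv:2603.18017, 2026.
\bibitem[Yang et~al.(2025)]{yang2025path} S.~Yang et~al. PaTH Attention: Position encoding
via accumulating Householder transformations. arXiv:2505.16381, 2025.
\end{thebibliography}

\appendix

\section{Guide to the Proofs}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Result & Content & Depends on\\
\midrule
Theorem~\ref{thm:gap} & Spectral gap in degrees up to $r$ & Definition~\ref{def:spread}\\
Corollary~\ref{cor:moments} & Moments of the far score & Theorem~\ref{thm:gap}\\
Theorem~\ref{thm:tails} & Two-sided tails of the far score &
  Corollary~\ref{cor:moments}, Lemma~\ref{lem:peak}\\
Theorem~\ref{thm:transfer} & Transfer of leakage & Theorem~\ref{thm:tails}\\
Theorem~\ref{thm:main} & Extrapolation at any depth &
  Theorem~\ref{thm:transfer}, Lemma~\ref{lem:perturb}\\
Proposition~\ref{prop:rope} & Failure of position-indexed rotations & \\
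Proposition~\ref{prop:growth} & Onset of degradation & Theorem~\ref{thm:tails}\\
Theorem~\ref{thm:value} & Cancellation of values & Theorem~\ref{thm:tails}\\
\bottomrule
\end{tabular}
\end{center}

\section{Formal Statements and Proofs}
\label{app:proofs}

\subsection{The spectral gap}

A tensor in $(\R^d)^{\otimes j}$ is \emph{traceless} if its contraction over every pair of
slots is zero. Such tensors form a subspace $\Ten_j$, which is invariant under
$U^{\otimes j}$ for all $U\in O(d)$.

\begin{theorem}[Two Moments Give a Gap in Degrees up to $r$]\label{thm:gap}
Let $\nu$ be $(\kappa,\beta)$-spread and let $r=\lfloor\kappa/(4d\beta)\rfloor$. Then
$r\le d/4$, and for $1\le j\le r$,
\[
  0\preceq\E_\nu\bigl[H(v)^{\otimes j}\bigr]\preceq\Bigl(1-\frac{j\kappa}{d}\Bigr)I
  \qquad\text{on }\Ten_j .
\]
\end{theorem}

\begin{proof}
Let $\Sigma=\E vv^\top$. Taking traces gives $\kappa\le1$. Sum the fourth-moment condition
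over an orthonormal basis of the symmetric traceless matrices. There are $(d-1)(d+2)/2$
terms, and their sum is $\E\|vv^\top-I/d\|_F^2=1-1/d$. Hence
$\beta\ge2/(d(d+2))\ge d^{-2}$, and so $r\le d/4$.

For $\Sigma_0=\Sigma-I/d$ we have
$\|\Sigma_0\|_F^2=\E\,v^\top\Sigma_0v\le\sqrt\beta\,\|\Sigma_0\|_F$. Therefore
$\|\Sigma\|_\op\le1/d+\sqrt\beta\le2\sqrt\beta$, and for $j\le r$,
\begin{equation}\label{eq:sigma}
  2j\|\Sigma\|_\op\le\frac{\kappa}{d\sqrt\beta}\le1 .
\end{equation}

Let $\Pi_i$ act as $vv^\top$ in slot $i$ and as the identity elsewhere. These are commuting
orthogonal projections. Their sum $K$ has nonnegative integer eigenvalues, and
\[
  H(v)^{\otimes j}=\prod_i(I-2\Pi_i)=(-1)^K,\qquad K(K-I)=\sum_{i\ne i'}\Pi_i\Pi_{i'} .
\]
Every integer $m\ge0$ satisfies $1-2m\le(-1)^m\le1-2m+2m(m-1)$. Thus
\begin{equation}\label{eq:bonf}
  I-2\sum_i\Pi_i\preceq H(v)^{\otimes j}\preceq I-2\sum_i\Pi_i+2\sum_{i\ne i'}\Pi_i\Pi_{i'} .
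\end{equation}

Fix a unit tensor $A\in\Ten_j$. The quantity $\E\langle A,\Pi_iA\rangle$ lies between
$\kappa/d$ and $\|\Sigma\|_\op$. For $i\ne i'$, fixing all other indices cuts $A$ into
$d\times d$ matrices $A_\omega$. Each is traceless, and $\sum_\omega\|A_\omega\|_F^2=1$.
Applying Definition~\ref{def:spread} to their symmetric parts gives
\[
  \E\langle A,\Pi_i\Pi_{i'}A\rangle=\sum_\omega\E(v^\top A_\omega v)^2\le\beta .
\]
By \eqref{eq:sigma} and \eqref{eq:bonf},
\[
  0\le\E\langle A,H(v)^{\otimes j}A\rangle
  \le1-\frac{2j\kappa}{d}+2j(j-1)\beta\le1-\frac{j\kappa}{d}.
\]
The averaged operator is self-adjoint and preserves $\Ten_j$, which finishes the proof.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:random}]
We use the matrix Chernoff bounds \citep[Theorem~1.1]{tropp2012}. Let $S$ be a sum of
independent positive semidefinite $m\times m$ matrices of norm at most $1/V$, with
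$\E S=\mu I$. Then
\[
  \Pr[\lambda_{\min}(S)\le\mu/2]\le me^{-\mu V/8},\qquad
  \Pr[\lambda_{\max}(S)\ge6\mu]\le m2^{-6\mu V}.
\]
Apply the first bound to the average of $vv^\top$ over the vocabulary, with $\mu=1/d$.
Apply the second to the average of $B\otimes B$, where $B=vv^\top-I/d$ is viewed as a
vector in the space of symmetric traceless matrices. There $\mu=2/(d(d+2))$ and
$m\le d^2$. Finally, each Zipf frequency is at least $1/(V(1+\log V))$.
\end{proof}

\subsection{Tails of the far score}

From now on Assumption~\ref{ass:main} is in force. Fix a Householder head and condition on
the prompt. Let $U$ be the product of the head's reference reflections across $\tau$
consecutive passages. Fix unit vectors $x,y$ and put $\xi=x^\top Uy$. Let $\sigma$ be the
law of $\zeta$, which has density proportional to $(1-s^2)^{(d-3)/2}$ on $[-1,1]$. Write
$\bar\sigma(s)=\Pr[\zeta\ge s]$.

\begin{corollary}[Moment Matching]\label{cor:moments}
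There is a probability measure $\sigma'$ with $\frac12\sigma\le\sigma'\le\frac32\sigma$
whose moments of order at most $r$ equal those of $\xi$.
\end{corollary}

\begin{proof}
Let $U_1$ be the product across one passage, and let $1\le j\le r$. Condition on all but
the last token of the passage. By causality, every reflection except the last is then
fixed. By Assumption~\ref{ass:main}(ii) and Theorem~\ref{thm:gap}, the conditional mean of
$U_1^{\otimes j}$ has norm at most $1-\Theta j\kappa/d$ on $\Ten_j$. Averaging gives
$1-\theta j\kappa/d$. The products across different passages are independent by
Assumption~\ref{ass:main}(i), so
\[
  \bigl\|\E U^{\otimes j}|_{\Ten_j}\bigr\|_\op\le e^{-\tau\theta j\kappa/d}\le(3d)^{-j}.
\]

We use standard facts about spherical harmonics. Let $G_j$ be the degree-$j$ orthogonal
polynomial for $\sigma$, normalized by $G_j(1)=1$. Then $|G_j|\le1$ on $[-1,1]$ and
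$\int G_j^2\,d\sigma=1/d_j$, where $d_j\le d^j$ is the dimension of the space of symmetric
traceless tensors. If $Y_x$ is the normalized projection of $x^{\otimes j}$ onto that
space, then $Y_{Ux}=U^{\otimes j}Y_x$ and $\langle Y_x,Y_y\rangle=G_j(x^\top y)$.

It follows that $\mu_j=\E G_j(\xi)=\langle Y_x,\E[U^{\otimes j}]Y_y\rangle$ satisfies
$|\mu_j|\le(3d)^{-j}$. Put
\[
  \sigma'=\Bigl(1+\sum_{j=1}^rd_j\mu_jG_j\Bigr)\sigma .
\]
The sum has absolute value at most $\sum_{j\ge1}3^{-j}=1/2$. By orthogonality, $\sigma'$
has mass one and $\int G_j\,d\sigma'=\mu_j$ for $1\le j\le r$.
\end{proof}

For a probability measure $\mu$ on $[-1,1]$ with infinite support, the Christoffel
function is
\[
  \mathsf C_m(s;\mu)=\min\Bigl\{\int p^2\,d\mu:\ \deg p\le m,\ p(s)=1\Bigr\}.
\]
We use the following form of the Chebyshev--Markov--Stieltjes inequalities
\citep[Section~2.5]{akhiezer1965}. If a probability measure $\mu'$ has the same moments as
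$\mu$ up to order $2m$, then for every real $s$,
\begin{equation}\label{eq:cms}
  \bigl|\mu'([s,\infty))-\mu([s,\infty))\bigr|\le\mathsf C_m(s;\mu).
\end{equation}
The next lemma shows that this error is small \emph{relative to the tail}.

\begin{lemma}[A Peaked Polynomial]\label{lem:peak}
There are absolute constants $m_0,c_0>0$ such that, if $m_0\le m\le d/8$ and
$0\le s\le c_0\sqrt{m/d}$, then $\mathsf C_m(s;\sigma)\le\bar\sigma(s)/6$.
\end{lemma}

\begin{proof}
Let $\phi=e^{-\Psi}$ be the density of $\sqrt d\,\zeta$. On $(-\sqrt d,\sqrt d)$,
\[
  \Psi'(u)=\frac{(d-3)u}{d-u^2},\qquad \Psi''(u)\ge\frac{d-3}{d}\ge\frac12 .
\]
Put $u=s\sqrt d$ and $b=200(1+u)$. Choose $c_0$ and $m_0$ so that $81b^2\le m$. Then
$(u+1)^2\le d/2$, so $0\le\Psi'\le2(1+u)$ on $[u,u+1]$. This gives
\begin{equation}\label{eq:mills}
  \bar\sigma(s)\ge\phi(u)\int_0^1e^{-2(1+u)t}\,dt\ge\frac{\phi(u)}{3(1+u)} .
\end{equation}
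Let $\chi=\Psi'(u)\le b$. Convexity gives $\phi(u+t)\le\phi(u)e^{-\chi t-t^2/4}$ for all
real $t$. Consider the entire function
\[
  F(t)=e^{\chi t/2}\,\frac{\sin bt}{bt}
      =\frac1{2b}\int_{-b}^be^{(\chi/2+\mathrm i\omega)t}\,d\omega .
\]
Its $j$th Taylor coefficient is at most $(2b)^j/j!$ in absolute value. Its Taylor
polynomial $p$ of degree $m$ therefore satisfies $p(0)=1$ and
$|F(t)-p(t)|\le2^{-m}e^{4b|t|}$. Using $p^2\le2F^2+2(F-p)^2$,
\[
  \int p(t)^2\phi(u+t)\,dt
  \le2\phi(u)\Bigl(\frac\pi b+4^{-m}\int e^{9b|t|-t^2/4}\,dt\Bigr)
  \le2\phi(u)\Bigl(\frac\pi b+8\cdot4^{-m}e^{81b^2}\Bigr).
\]
The last term in parentheses is at most $8(e/4)^m$, which is at most $1/b$ when $m_0$ is
large. By \eqref{eq:mills}, the integral is at most
$9\phi(u)/b\le27\bar\sigma(s)/200\le\bar\sigma(s)/6$. The polynomial
$s'\mapsto p(\sqrt d\,(s'-s))$ proves the claim.
\end{proof}

\begin{theorem}[Two-Sided Score Tails]\label{thm:tails}
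For every real $s$,
\begin{equation}\label{eq:tails}
  \tfrac18\bar\sigma(s)-Ce^{-cr}\le\Pr[\xi\ge s]\le2\bar\sigma(s)+Ce^{-cr}.
\end{equation}
Consequently, every continuous nondecreasing $f:\R\to[0,1]$ satisfies
\begin{equation}\label{eq:monotone}
  \tfrac18\E f(\zeta)-Ce^{-cr}\le\E f(\xi)\le2\,\E f(\zeta)+Ce^{-cr}.
\end{equation}
Moreover, for every $s\ge0$,
\begin{equation}\label{eq:subg}
  \Pr[|\xi|\ge s]\le6e^{-rs^2/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $m=\lfloor r/2\rfloor\le d/8$. If $m<m_0$, then \eqref{eq:tails} is trivial for large
$C$. Otherwise put $s_0=c_0\sqrt{m/d}$. For $0\le s\le s_0$,
Corollary~\ref{cor:moments}, \eqref{eq:cms} and Lemma~\ref{lem:peak} give
\[
  \bigl|\Pr[\xi\ge s]-\sigma'([s,1])\bigr|\le\mathsf C_m(s;\sigma')
  \le\tfrac32\mathsf C_m(s;\sigma)\le\tfrac14\bar\sigma(s).
\]
So $\frac14\bar\sigma(s)\le\Pr[\xi\ge s]\le2\bar\sigma(s)$ in this range. For $s<0$, use
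$\Pr[\xi\ge s]\ge\Pr[\xi\ge0]\ge1/8$ and $\bar\sigma(s)\ge1/2$. For $s>s_0$, both tails
are at most $2\bar\sigma(s_0)\le2e^{-ds_0^2/2}\le Ce^{-cr}$, by the usual bound on
spherical caps. This proves \eqref{eq:tails}. Integrating over the level sets of $f$ gives
\eqref{eq:monotone}.

For \eqref{eq:subg} we may assume $s\le1$ and $p=\lfloor rs^2/2\rfloor\ge1$, since
otherwise it is trivial. Then $2p\le r$, so
$\E\xi^{2p}\le\frac32\E\zeta^{2p}\le\frac32(2p/d)^p$. As $2p/(ds^2)\le r/d\le1/4$,
Markov's inequality gives $\Pr[|\xi|\ge s]\le\frac32\,4^{-p}\le6\cdot2^{-rs^2}$.
\end{proof}

\subsection{Transfer of leakage}

Induction over the layers gives the following \emph{locality property} of the reference
run. The states, queries, keys and denominators $D^\circ_t$ in passage $i$ depend only on
$X_0$ and on passages $i-R,\dots,i$. For $i>R$, they are given by functions that do not
depend on $i$.

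\begin{theorem}[Leakage Transfers for All Weights]\label{thm:transfer}
Let $n\ge n_0$. Fix a head in any layer, and let $\varepsilon^\circ$ be the maximum of
$\E[z^\circ_{tj}\wedge1]$ over the far pairs $(t,j)$ of a training context. Then every far
pair in a context of any length satisfies
\[
  \E[z^\circ_{tj}\wedge1]\le16\,\varepsilon^\circ+Ce^{-cr}.
\]
\end{theorem}

\begin{proof}
All quantities belong to the reference run. Let $t$ lie in passage $i$ and $j$ in passage
$i'$.

\emph{Case 1: $i-i'\le R+\tau$.} If $i'\le R+1$, the pair lies in a training context.
Otherwise shift both positions back by whole passages until $i'=R+1$. By locality and
Assumption~\ref{ass:main}(i), the law of $z_{tj}$ is unchanged, and now $i\le n_0$. In both
cases the expectation is at most $\varepsilon^\circ$.

\emph{Case 2: $i-i'>R+\tau$.} Apart from the prompt, $(q_t,D_t)$ depends only on passages
after $i'+\tau$, and $k_j$ depends only on passages up to $i'$. The joint law of
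$(q_t,D_t,k_j)$ is therefore determined by $i''=\min(i',R+1)$ and by the places of $t$ and
$j$ inside their passages. The same law occurs at a far pair $(t_*,j_*)$ in passages
$i''+R+\tau+1\le n_0$ and $i''$. For a plain head this finishes the proof.

For a Householder head, write $P_{j\to t}=AUB$, where $U$ is the product across passages
$i'+1,\dots,i'+\tau$. Condition on the prompt and all other passages. This fixes
$A,B,q_t,k_j$ and $D_t$. The score is then $\|q_t\|\|k_j\|\,x^\top Uy$ for fixed unit
vectors $x,y$. Apply \eqref{eq:monotone} to
$f(s)=(e^{\|q_t\|\|k_j\|s}/D_t)\wedge1$ and average. With $\zeta$ independent of the text
and
\[
  G=\E\bigl[(e^{\|q_t\|\|k_j\|\zeta}/D_t)\wedge1\bigr],
\]
we obtain
\[
  G/8-Ce^{-cr}\le\E[z_{tj}\wedge1]\le2G+Ce^{-cr}.
\]
The same inequalities hold at $(t_*,j_*)$ with the same $G$. The lower bound there gives
$G\le8\varepsilon^\circ+Ce^{-cr}$. Substitute this in the upper bound at $(t,j)$.
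\end{proof}

\subsection{Extrapolation at any depth}

Say that the network has \emph{scale} $\Lambda\ge2$ if $\Lambda$ bounds each of the
following:
\begin{itemize}
\item the norms of queries, keys and values;
\item the Lipschitz constants of $q,k,u,v$ as functions of the hidden state;
\item the Lipschitz constant of each state update in each argument;
\item the number of heads per layer, and the window size $(a+1)w$.
\end{itemize}
A \emph{loss} for passage $i>R$ is a fixed $[0,1]$-valued function of $X_0$, of
$X_{i-R},\dots,X_i$, and of the final states in passage $i$. We require it to be
$\Lambda$-Lipschitz in each state. Write $\Loss(i)$ for its expectation in the full run.

\begin{theorem}[Train Short, Test Long]\label{thm:main}
Let a network of depth $L$ and scale $\Lambda$ satisfy Assumption~\ref{ass:main}. For
$N\ge n\ge n_0$, each of the quantities
\[
  \E\Bigl[\Bigl(\sum_{\text{heads},\,t}\rho_t\Bigr)\wedge1\Bigr],\qquad
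  \E\Bigl[\Bigl(\sum_t\|h_t^L-h_t^{L\circ}\|\Bigr)\wedge1\Bigr],\qquad
  |\Loss(N)-\Loss(n)|
\]
is at most $\Lambda^{CL}N^2(\varepsilon_n+e^{-cr})$. The sums run over the heads of all
layers and the whole test context.
\end{theorem}

For a fixed input, let $Z$ be the sum of $z_{tj}$ over all layers, heads and far pairs.
Define $Z^\circ$ in the same way. Put $E_\ell=\sum_t\|h^\ell_t-h^{\ell\circ}_t\|$ and
$\Gamma=\Lambda^{13L}$.

\begin{lemma}[Comparison of the Two Runs]\label{lem:perturb}
On every input, each of $E_L\wedge1$, $Z\wedge1$ and $Z^\circ\wedge1$ is at most
$\Gamma\min(Z,Z^\circ,1)$.
\end{lemma}

\begin{proof}
Let $\mu=\min(Z,Z^\circ)$. We may assume $\mu\le1/\Gamma$. We show by induction that
$E_\ell+\mu\le\Lambda^{13\ell}\mu$, and that $z_{tj}/z^\circ_{tj}\in[1/e,e]$ in layers
$1,\dots,\ell$. Initially $E_0=0$.

Write $\delta_t=\|h_t^{\ell-1}-h_t^{(\ell-1)\circ}\|$. This is zero on the prompt. Since
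$\|H(v)-H(v')\|_\op\le4\|v-v'\|$, telescoping gives
$\|P_{j\to t}-P^\circ_{j\to t}\|_\op\le4\Lambda\sum_{j<p\le t}\delta_p$. Let $S_{tj}$ be
the sum of $\delta_p$ over $j\le p\le t$ for a Householder head, and over $p\in\{j,t\}$
for a plain head. In layer $\ell$, the scores of the two runs differ by at most
$6\Lambda^3S_{tj}$, and their transported values differ by at most $5\Lambda^2S_{tj}$.

By induction, $6\Lambda^3E_{\ell-1}\le1/2$. So every score changes by at most $1/2$, and
$z_{tj}/z_{tj}^\circ\in[1/e,e]$ in layer $\ell$. In particular, the far masses of that
layer in the full run sum to at most $e\mu$.

Restricting a softmax to $\Near_t$ changes its output by at most $2\Lambda\rho_t$. The
softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. For $j\in\Near_t$, all terms
of $S_{tj}$ have indices in $\Near_t$. Hence
\[
  \|o_t-o_t^\circ\|\le2\Lambda\rho_t+17\Lambda^4\sum_{p\in\Near_t}\delta_p .
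\]
A position outside the prompt belongs to at most $\Lambda$ near sets of each head. Summing
over heads and positions and applying the state update,
\[
  E_\ell\le18\Lambda^7E_{\ell-1}+2e\Lambda^2\mu\le\Lambda^{12}(E_{\ell-1}+\mu).
\]
This closes the induction. Thus $E_L\le\Gamma\mu$ and $\max(Z,Z^\circ)\le e\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y\ge0$ we have $y\wedge1\le2y/(1+y)$. On a training context this gives
$\E[Z\wedge1]\le2\varepsilon_n$. Lemma~\ref{lem:perturb} then gives
$\E[Z^\circ\wedge1]\le2\Gamma\varepsilon_n$, so $\varepsilon^\circ\le2\Gamma\varepsilon_n$
for every head.

A test context has at most $4L\Lambda^3N^2$ choices of a head and a far pair. By
Theorem~\ref{thm:transfer} and subadditivity of $y\mapsto y\wedge1$, on a test context
\[
  \E[Z^\circ\wedge1]\le4L\Lambda^3N^2\bigl(32\Gamma\varepsilon_n+Ce^{-cr}\bigr).
\]
A second use of Lemma~\ref{lem:perturb} bounds $\E[Z\wedge1]$ and $\E[E_L\wedge1]$ by
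$\Gamma$ times this. Since $\sum\rho_t\le Z$, the first two claims follow.

By locality, the reference run has the same expected loss in passages $n$ and $N$. In each
passage, the losses of the two runs differ by at most $\Lambda(E_L\wedge1)$. By causality,
the full run on the first $n$ passages of a test context is a training run. This proves
the third claim.
\end{proof}

\subsection{Failure and degradation}

\begin{proposition}[Position-Indexed Rotations Can Fail at the Next Token]\label{prop:rope}
Let $P_{j\to t}=M^{t-j}$, where $M\in O(d)$ and $M^m\ne I$ for $1\le m\le T$. Split the
vocabulary into two classes $\mathsf A$ and $\mathsf B$. For every $\eta>0$ there is a
first-layer head with the following properties.
\begin{enumerate}
\item[(i)] On every input of at most $T$ tokens, $\alpha_{tt}\ge1-\eta$ at every position.
\item[(ii)] If $t>T$, $x_t\in\mathsf A$ and $x_{t-T}\in\mathsf B$, then the total weight on
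offsets smaller than $T$ is at most $\eta$.
\end{enumerate}
For independent tokens and equally likely classes, the event in (ii) has probability $1/4$
at every $t>T$.
\end{proposition}

\begin{proof}
A finite union of proper subspaces does not cover $\R^d$. So there are a unit vector $y$
and $\gamma\in(0,1]$ with $y^\top M^my\le1-\gamma$ for $1\le|m|\le T$. Give tokens in
$\mathsf A$ the key $y$, and tokens in $\mathsf B$ the key $(1+\gamma/2)M^{-T}y$. Let each
query be $\lambda$ times the token's own key.

A query in $\mathsf A$ has self-score $\lambda$. Its scores at offsets $1,\dots,T-1$ are at
most $\lambda(1+\gamma/2)(1-\gamma)\le\lambda(1-\gamma/2)$. A query in $\mathsf B$ has
self-score $\lambda(1+\gamma/2)^2$. Its scores at those offsets are at most
$\lambda(1+\gamma/2)$. In both cases the self-score wins by at least $\lambda\gamma/2$.

In the situation of (ii), the score at offset $T$ is $\lambda(1+\gamma/2)$. It exceeds every
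score at a smaller offset by at least $\lambda\gamma/2$. Choose $\lambda$ with
$Te^{-\lambda\gamma/2}\le\eta$.
\end{proof}

Standard RoPE has a block that turns by one radian per token, so it satisfies the
hypothesis for every $T$.

\begin{proposition}[Onset of Degradation]\label{prop:growth}
Fix a Householder head in the reference run and a position $t$ in passage $N\ge n_0$. Let
$\mathcal F_0$ be generated by $X_0$ and $X_{N-R},\dots,X_N$. With $\zeta$ independent of
the text, put
\[
  g=\max_{j\text{ in passage }R+1}
  \E\bigl[(e^{\|q_t\|\|k_j\|\zeta}/D_t)\wedge1\,\big|\,\mathcal F_0\bigr].
\]
Let $S$ be the sum of $z_{tj}$ over passages $R+1,\dots,N-R-\tau-1$, and let
$m=\lfloor(N-R-1)/(R+\tau+1)\rfloor$. Then
\[
  1-\exp\bigl(-m(g/16-Ce^{-cr})\bigr)
  \le\E[S\wedge1\mid\mathcal F_0]\le Nw\,(2g+Ce^{-cr}).
\]
\end{proposition}

\begin{proof}
For the upper bound, apply the argument of Case 2 of Theorem~\ref{thm:transfer} to each
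term, conditionally on $\mathcal F_0$.

For the lower bound, let $i_l=N-l(R+\tau+1)$ for $1\le l\le m$. Let $j_l$ be the position
in passage $i_l$ whose place attains the maximum in $g$. This choice is
$\mathcal F_0$-measurable. Let $\mathcal F_l$ be generated by $X_0$ and
$X_{i_l-R},\dots,X_N$. Then $z_{tj_l}$ is $\mathcal F_l$-measurable. The passages that
determine $k_{j_l}$, and the $\tau$ passages after $i_l$, are independent of
$\mathcal F_{l-1}$. So \eqref{eq:monotone} gives
$\E[z_{tj_l}\wedge1\mid\mathcal F_{l-1}]\ge g/8-Ce^{-cr}$.

Since $e^{-z}\le1-(z\wedge1)/2$, iterated conditioning yields
$\E[e^{-S}\mid\mathcal F_0]\le\exp(-m(g/16-Ce^{-cr}))$. Finally, $S\wedge1\ge1-e^{-S}$.
\end{proof}

In the first layer the two runs have the same scores, so the proposition describes the
actual attention there.

\begin{example}[An Exponential Horizon]\label{ex:aligned}
Use vectors indexed by tokens, take $a=\tau$, and set $k_j=y$ and $q_t=ry$ for a fixed unit
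vector $y$. Then $D_t\ge e^r$, and every far route crosses $\tau$ whole passages. By
\eqref{eq:subg} with $s=1/2$,
\[
  \E[z_{tj}\wedge1]\le e^{-r/2}+6e^{-r/8}\le7e^{-r/8}.
\]
The expected far mass at position $t$ is thus at most $7te^{-r/8}$. On the other hand, all
scores lie in $[-r,r]$. The far mass is therefore at least $1/2$ once there are
$(a+1)we^{2r}$ far tokens, as in the dilution bound of \citet{godavarti2026}.
\end{example}

\subsection{Cancellation of values}

\begin{theorem}[Value-Side Decoherence for All Weights at Once]\label{thm:value}
Fix a Householder head in the reference run and a position $t$ in passage $N$. Let $J$ be
the set of positions in passages $1,\dots,N-\tau-1$, and put $W=w(\tau+1)$. For
$\eta\in(0,1)$, with probability at least $1-\eta$, every $\alpha\in\R^J$ satisfies
\[
  \Bigl\|\sum_{j\in J}\alpha_jP_{j\to t}\Bigr\|_\op
  \le C\|\alpha\|_1\sqrt{\frac{\log(6N)}{r}}
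     +C\|\alpha\|_2\sqrt{\frac{W\,(d+\log(W/\eta))}{r}} .
\]
\end{theorem}

\begin{proof}
Fix unit vectors $x,y$. Put $\xi_j=x^\top P_{j\to t}y$, $b=(2/r)\log(6N)$ and
$Q_j=\max(\xi_j^2-b,0)$. Split $J$ into $W$ classes according to the place inside the
passage and the passage index modulo $\tau+1$. List one class from latest to earliest as
$j_1,j_2,\dots$, lying in passages $i_1>i_2>\cdots$.

Condition on everything except passages $i_l+1,\dots,i_l+\tau$. This fixes
$\xi_{j_1},\dots,\xi_{j_{l-1}}$, and $\xi_{j_l}$ has the form treated in
Theorem~\ref{thm:tails}. By \eqref{eq:subg}, the conditional probability that $Q_{j_l}>s$
is at most $e^{-rs/2}/N$ for every $s\ge0$. Hence
\[
  \E\bigl[e^{rQ_{j_l}/4}\,\big|\,\xi_{j_1},\dots,\xi_{j_{l-1}}\bigr]
  \le1+\frac1N\int_0^\infty\frac r4e^{-rs/4}\,ds=1+\frac1N .
\]
A class has at most $N$ elements, so $\Pr[\sum_lQ_{j_l}\ge s]\le e^{1-rs/4}$.

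Take a $1/4$-net of the unit sphere with at most $9^d$ points. Apply a union bound over the
classes and over $x,y$ in the net. With probability at least $1-\eta$, all these pairs
satisfy
\[
  \sum_{j\in J}Q_j\le\frac{4W}{r}\bigl(1+d\log81+\log(W/\eta)\bigr).
\]
This event does not involve $\alpha$. Since $|\xi_j|\le\sqrt b+\sqrt{Q_j}$, the
Cauchy--Schwarz inequality gives
\[
  \Bigl|\sum_j\alpha_j\xi_j\Bigr|
  \le\sqrt b\,\|\alpha\|_1+\|\alpha\|_2\Bigl(\sum_jQ_j\Bigr)^{1/2}.
\]
The operator norm of a matrix is at most twice the maximum of its bilinear form on such a
net.
\end{proof}

In the shared-background model of \citet{godavarti2026}, the far covariance is
$c_{\rm bg}^2\,\mathbf T\mathbf T^\top+\sigma_{\rm noise}^2\|\alpha\|_2^2I$. Here
$\mathbf T=\sum_j\alpha_jP_{j\to t}$, and $c_{\rm bg}$ and $\sigma_{\rm noise}$ are the
amplitudes of the shared and independent components. Theorem~\ref{thm:value} bounds
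$\|\mathbf T\|_\op$, and hence this covariance, when the same Householder routes carry both
the scores and the values.

\end{document}
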